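# Hard Thresholding Pursuit with Retention: Support Recovery in $s$ Iterations at Relaxed Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Li (2017a) proved an $O(s\kappa\log\kappa)$ bound on the number of iterations that hard thresholding pursuit (HTP) needs to identify the support of an $s$-sparse signal, where $\kappa$ is the restricted condition number. We reduce this bound to $s$ by making the thresholding step retain some of the indices it has admitted. Under restricted strong convexity and smoothness, with relaxed sparsity $O(\kappa^2s)$ and exact subproblem solutions, the $s$-th iterate has objective value at most that of every $s$-sparse vector. Support recovery follows under a signal strength condition that is weaker by a factor of order $\sqrt\kappa$, and the result extends to inexact solutions. With a penalized subproblem, solved exactly, the sparsity drops to $O(\kappa s\log 2\kappa)$, or to $O(\kappa s)$ with constant failure probability. In high dimension, no method with the same access to the objective can guarantee fewer than $s$ iterations. HTP without retention can need $\Omega(s\kappa)$ iterations, however far its sparsity is relaxed.

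## 1. Introduction

Variable selection and compressed sensing both ask for the positions of the nonzero entries of a sparse signal $\bar x\in\mathbb R^d$. The data usually enter through a proxy function $F$, such as the squared or logistic loss, which is minimized over sparse vectors. Hard thresholding pursuit (Foucart, 2011) does this by repeating three steps:

- **(HTP1)** $b^t=x^t-\eta\nabla F(x^t)$;
- **(HTP2)** $S^{t+1}$ consists of the $k$ indices with largest $|b^t_i|$;
- **(HTP3)** $x^{t+1}$ minimizes $F$ over the vectors supported on $S^{t+1}$.

Each iteration costs one gradient and one problem in $k$ variables. We study how many iterations are needed to find the support of an $s$-sparse signal, uniformly over the magnitudes of its entries.

For least squares under the restricted isometry property (RIP), Bouchot et al. (2016) showed that HTP needs $O(s)$ iterations. Wang et al. (2012) and Xu (2012) obtained $s$ iterations for versions of orthogonal matching pursuit that add several indices at a time. These results also assume the RIP, for example $\delta_{9s}\le1/10$ in Xu's theorem.

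For an arbitrary condition number $\kappa$, the closest work is Shen and Li (2017a). Their bound of $O(s\kappa\log\kappa)$ iterations holds with $k=s$, where HTP may stop before finding the support. It also holds with relaxed sparsity $k=O(\kappa^2s)$, where (HTP3) may be inexact. Bounds of the same order are known for partial hard thresholding (Shen and Li, 2017b) and orthogonal matching pursuit (T. Zhang, 2011).

A second line of work proves geometric convergence, at sparsity $O(\kappa^2s)$ (Jain et al., 2014; Yuan et al., 2016) or $O(\kappa s)$ (Liu and Barber, 2020; Axiotis and Sviridenko, 2021, 2022). The resulting counts for support recovery depend on $\kappa$ and grow without bound as the smallest nonzero entry of the signal shrinks.

**Contributions.** We give a variant of HTP whose iteration bound depends on neither quantity. The table takes $\eta=1/(2M)$ and exact subproblems, and writes $G=\|\nabla_{k+s}F(\bar x)\|/m$. Here $m$ and $M$ are the restricted convexity and smoothness constants.

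| Result | Sparsity $k$ | Iterations | $\bar x_{\min}$ must exceed |
|---|---|---|---|
| Shen and Li (2017a), relaxed | $O(\kappa^2s)$ | $O(s\kappa\log\kappa)$ | order $\sqrt\kappa\,G$ |
| Theorem 4 | $O(\kappa^2s)$ | $s$ | $2G$ |
| Theorem 5, penalized | $O(\kappa s\log2\kappa)$ | $s$ | $2G$ |
| Theorem 6, penalized, probability $1-\delta$ | $O(\kappa s\log(1/\delta))$ | $s$ | $2G$ |

Theorem 7 shows that $s$ cannot be replaced by $s-1$. Theorem 8 shows that some change to HTP is necessary to remove $\kappa$. All our upper bounds use relaxed sparsity, and we make no claim for $k=s$.

Section 2 describes the algorithm and the key ingredients. Section 3 states the main results, and Section 4 gives the lower bounds. Proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $v_T$ for $v$ with its entries outside $T$ set to zero. The norm of the $j$ largest entries of $\nabla F(x)$, in magnitude, is $\|\nabla_jF(x)\|$. Throughout, $\bar x$ is an arbitrary vector with support $S$ and $n:=|S|\le s$. It need not minimize $F$. Its smallest nonzero magnitude is $\bar x_{\min}$. Ties are broken arbitrarily.

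## 2. The Algorithm and the Key Ingredients

Let $s\le k\le d$ and let $F$ be differentiable. We assume restricted strong convexity and restricted smoothness, with constants $0<m\le M$:

- **(A1)** $F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge\frac m2\|y-x\|^2$ whenever $\|y-x\|_0\le k+s$.
- **(A2)** $F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac M2\|y-x\|^2$ whenever $\|y-x\|_0\le 2k$.

Put $\kappa=M/m$. In Sections 2 and 3 the step size satisfies $0<\eta\le1/(2M)$, and we set
$$\nu=\frac1{\eta m}\ge2,\qquad L=128\nu .$$
Thus $\nu=2\kappa$ when $\eta=1/(2M)$.

### 2.1. HTP with retention

HTP can admit a correct index, give it a small coefficient in (HTP3), and discard it in the next iteration. To prevent this, we split $k=p+q$ and reserve $p$ places for a retained set $R^t$. Protecting recent additions is a familiar device in tabu search (Glover, 1989). Here the difficulty is deciding when protection may end.

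Define
$$I^t=S^{t+1}\setminus S^t,\qquad z^t=b^t_{S^{t+1}},\qquad a_t=\|z^t-x^t\|^2 .$$
Fix $\alpha\in(0,1/2]$ and an accuracy $\epsilon\ge0$. The algorithm, **RHTP**, starts from $x^0=0$ and $S^0=R^0=\emptyset$ and repeats:

- **(R1)** $b^t=x^t-\eta\nabla F(x^t)$.
- **(R2)** $S^{t+1}$ consists of $R^t$ and the $q$ indices outside $R^t$ with largest $|b^t_i|$.
- **(R3)** $x^{t+1}$ is supported on $S^{t+1}$ and minimizes $F$ there up to an additive error $\epsilon$.
- **(R4)** $R^{t+1}$ consists of the $\min\{p,|S^{t+1}|\}$ indices of $S^{t+1}$ with largest weight
$$w_i=\frac{(b_i^u)^2}{(a_u+\dots+a_t)^{1+\alpha}},$$
where $u\le t$ is the latest iteration with $i\in I^u$, and $0/0=0$.

An index is therefore ranked by its gradient at admission, discounted by the movement since then. Step (R4) stores $O(k)$ numbers and does not evaluate $F$. With $p=0$ we recover HTP. At every iteration,
$$R^t\subseteq S^t,\qquad |R^t|\le p,\qquad |S^t\setminus R^t|\le q. \tag{1}$$

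Our analysis follows the error and the correlation of the newly admitted entries with the signal:
$$\rho_t=\|x^t-\bar x\|,\qquad c_t=\langle z^t_{I^t},\bar x\rangle .$$
Since $x^t$ vanishes on $I^t$,
$$c_t\le\|z^t_{I^t\cap S}\|\,\rho_t\le\sqrt{a_t}\,\rho_t\le 2\nu a_t+\frac{\rho_t^2}{8\nu}. \tag{2}$$

**Proposition 1.** Assume (A1), (A2) and $q\ge s+4\nu^2s$. Put $\Delta_t=\eta(F(x^t)-F(\bar x))$ and $\xi=\eta\epsilon$. Then RHTP satisfies
$$\Delta_{t+1}\le\Delta_t-\frac{a_t}4+\xi,\qquad c_t\ge\Delta_t+\frac{\rho_t^2}{8\nu}-\frac{a_t}8-4\nu\xi .$$

### 2.2. A penalized version

As in Liu and Barber (2020) and Axiotis and Sviridenko (2021, 2022), shrinking the small entries reduces the sparsity requirement. Let $\sigma(y)$ be the $\ell_1$ norm of $y$ outside its $s$ largest entries. Put $\mu=s/(8\eta q)$ and
$$\varphi_r(u)=\frac{r^2-(r-|u|)_+^2}{2},\qquad H(y,r)=\sum_i\varphi_r(y_i)-sr^2,\qquad P(y)=\mu\max_{r\ge0}H(y,r).$$
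The function $\varphi_r$ is the minimax concave penalty (C.-H. Zhang, 2010). The penalty $P$ is also known: it is the quadratic envelope associated with the $2s$-support norm (Argyriou et al., 2012; Carlsson, 2019). Lemma 10 proves the properties we use.

**Penalized RHTP** replaces (R1)–(R3) by the following steps.

- **(P1)** $b^t_i=x^t_i$ for $i\in S^t$, and $b^t_i=-\eta(\nabla F(x^t))_i$ otherwise.
- **(P2)** An index $i\notin R^t$ is a candidate if $i\in S^t$ or $|b^t_i|>2\sigma(x^t)/q$. The set $S^{t+1}$ consists of $R^t$ and the $q$ candidates with largest $|b_i^t|$, or all candidates if there are fewer.
- **(P3)** $x^{t+1}$ minimizes $\Phi:=F+P$ exactly over the vectors supported on $S^{t+1}$.

**Proposition 2.** Assume (A1), (A2) and $q\ge768\nu s$. Put $\Delta_t=\eta(\Phi(x^t)-F(\bar x))$. Then (P3) is a strongly convex problem. For any retained sets obeying (1), steps (P1)–(P3) satisfy
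$$\Delta_{t+1}\le\Delta_t-\frac{a_t}8,\qquad c_t\ge\Delta_t+\frac{\rho_t^2}{8\nu}-\frac{a_t}{96}.$$

### 2.3. One correct index survives from every iteration

Both propositions show that each iteration admits correct indices until the value $F(\bar x)$ is reached, up to the subproblem error. The next result is the core of the paper. It shows that (R4) keeps at least one of them from each iteration.

**Proposition 3.** Consider either algorithm with (R4) and
$$p\ge sL^{1+2\alpha}/\alpha. \tag{3}$$
Put $A_t=a_t+\dots+a_{n-1}$, and suppose that
$$c_t>\frac{A_t}{16}+\frac{\rho_t^2}{8\nu}\qquad(0\le t<n). \tag{4}$$
Then, for each $t<n$, some index of $I^t\cap S$ belongs to all of $S^{t+1},\dots,S^n$. Consequently $S\subseteq S^n$.

With $\alpha=1/4$, condition (3) reads $p\ge4L^{3/2}s$. With $\alpha=1/(2\ln L)$, it holds once $p\ge6Ls\ln L$.

## 3. Main Results

**Theorem 4.** Assume (A1), (A2) and $\eta\le1/(2M)$. Run RHTP with $q\ge s+4\nu^2s$ and $p$ satisfying (3). For every $s$-sparse $\bar x$ and every $t\ge\|\bar x\|_0$,
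$$F(x^t)\le F(\bar x)+38\nu\epsilon, \tag{5}$$
$$\|x^t-\bar x\|\le\theta:=\frac2m\|\nabla_{k+s}F(\bar x)\|+\sqrt{\frac{76\nu\epsilon}m}. \tag{6}$$
For these $t$, if $\bar x_{\min}>\theta$, then $S\subseteq\operatorname{supp}(x^t)$. If $\bar x_{\min}>\sqrt2\,\theta$, then $S$ is exactly the set of the $\|\bar x\|_0$ largest entries of $x^t$ in magnitude.

In addition, for all $t\ge0$,
$$F(x^t)-F(\bar x)\le\max\Big\{\Big(1-\frac1{13\nu}\Big)^t\big(F(0)-F(\bar x)\big),\ 38\nu\epsilon\Big\}. \tag{7}$$

With exact solutions, (5) says that
$$F(x^t)\le\min_{\|x\|_0\le t}F(x)\qquad\text{for every }t\le s .$$
This needs no condition on the noise or the signal strength. If also $\nabla F(\bar x)=0$, then $x^s=\bar x$. Inequality (7) shows that retention preserves the geometric convergence of HTP.

The relaxed theorem of Shen and Li (2017a) assumes $k\ge2s+8\nu^2s$. Since $p=O(\nu s\log\nu)$ suffices here, the same $k$ is enough for Theorem 4 once $\nu$ exceeds an absolute constant. For $\eta=1/(2M)$, both terms of $\theta$ are smaller than the corresponding terms in their signal condition by a factor of order $\sqrt\kappa$.

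The penalized version has the same iteration bound at nearly linear sparsity.

**Theorem 5.** Assume (A1), (A2) and $\eta\le1/(2M)$. Run penalized RHTP with $q\ge768\nu s$ and $p$ satisfying (3). Then (5), (6) and both support conclusions of Theorem 4 hold with $\epsilon=0$. For $\eta=1/(2M)$, one can take $k=O(\kappa s\log2\kappa)$.

Randomization removes the logarithm. Fix $\delta\in(0,1/2]$, put $\beta=\ln(2/\delta)$, and replace (R4) by:

- **(R4′)** Draw each $i\in I^t$ independently with probability $\min\{1,\beta L(b_i^t)^2/a_t\}$. Add the drawn indices to $R^t$ to form $R^{t+1}$. If this would exceed $p$ indices, put $R^{t+1}=R^t$ instead.

This rule and its analysis are in the spirit of adaptive sampling for $k$-means (Aggarwal et al., 2009).

**Theorem 6.** Assume (A1), (A2) and $\eta\le1/(2M)$. Run (P1)–(P3) and (R4′) with $q\ge768\nu s$ and $p\ge2\beta Ls$. For each $s$-sparse $\bar x$, with probability at least $1-\delta$, inequalities (5), (6) and both support conclusions hold with $\epsilon=0$ for all $t\ge\|\bar x\|_0$. For $\eta=1/(2M)$, one can take $k=O(\kappa s\log(1/\delta))$.

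The exponent of $\kappa$ in this sparsity is unlikely to be improvable. Under a Small-Set Expansion hypothesis, Lin et al. (2026) rule out polynomial-time algorithms that approach the best $s$-sparse least-squares value with $O(\kappa^{1-\gamma}s)$ nonzero entries, for any fixed $\gamma\in(0,1]$.

## 4. Lower Bounds

We call an algorithm a *pursuit method* if each iteration has the following form. It queries $F$ and $\nabla F$ at one point. It then chooses at most $k$ indices and learns the entire restriction of $F$ to that coordinate subspace. Randomness, memory and computation are unrestricted. All the algorithms above are pursuit methods.

**Theorem 7.** Let $\kappa>1$ and $d>s\ge1$. There is a distribution over smooth, strongly convex functions on $\mathbb R^d$, each with condition number at most $\kappa$ and a minimizer with $s$ nonzero entries, that has the following property. If a pursuit method outputs at most $k$ indices after $s-1$ iterations, they contain the support of the minimizer with probability at most $s(k+1)/(d-s)$.

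**Theorem 8.** Let $\kappa\ge10^4$, let $s\ge2$ be even, and let $k\ge s\kappa$. In some dimension there is a $1$-smooth, $(1/\kappa)$-strongly convex function whose minimizer has a support $S$ of size $s$, with the following property. HTP with $x^0=0$, exact subproblems and any $\eta\in(0,1]$ has $S\not\subseteq S^t$ for all $t\le s\kappa/400$.

Thus, at relaxed sparsity, retention improves the worst-case iteration count by a factor of at least order $\kappa$.

## 5. Conclusion

With sufficiently relaxed sparsity and in high dimension, pursuit methods need exactly $s$ iterations for support recovery in the worst case, for every condition number $\kappa>1$. The condition number still affects the size and cost of each subproblem. We have not optimized the constants, and we leave open whether a deterministic method can reach $s$ iterations with $k=O(\kappa s)$.

## A. Technical Lemmas

**Lemma 9.** Let $0<\alpha\le1/2$, let $u_1,\dots,u_N>0$, and put $U_j=u_1+\dots+u_j$. Let $X,Y\ge0$. Then

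- (a) $\sum_j u_jU_j^{-1-\alpha}\le\frac{1+\alpha}\alpha\, u_1^{-\alpha}$;
- (b) $\sum_j u_jU_j^{-\alpha}\le U_N^{1-\alpha}/(1-\alpha)$;
- (c) $\frac{1+\alpha}{1-\alpha}X^{1+\alpha}Y^{1-\alpha}\le(X+Y)^2$.

*Proof.* In (a), the first term is $u_1^{-\alpha}$ and the rest sum to at most $\int_{u_1}^\infty y^{-1-\alpha}dy$. The sum in (b) is at most $\int_0^{U_N}y^{-\alpha}dy$.

For (c), put $\lambda=(1+\alpha)/2$. On $X+Y=1$, the maximum of $X^{1+\alpha}Y^{1-\alpha}$ is $(\lambda^\lambda(1-\lambda)^{1-\lambda})^2$. This increases on $[1/2,3/4]$ and equals $3\sqrt3/16<1/3$ at $\lambda=3/4$. Finally, $(1+\alpha)/(1-\alpha)\le3$. ∎

**Lemma 10.** The penalty $P$ has the following properties.

- (a) It is nonnegative, nondecreasing in each $|y_i|$, and zero on $s$-sparse vectors. The function $P+\frac\mu2\|\cdot\|^2$ is convex.
- (b) $P(y+v)\le P(y)+\frac\mu s(\sigma(y)+\|v\|_1)\|v\|_1$ for all $y,v$.
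- (c) Let $x$ minimize $F+P$ over the vectors supported on $W$, and put $g=\nabla F(x)$. Then $|g_i|\le\mu\sigma(x)/s$ for $i\in W$, and
$$\langle g,\bar x_W-x\rangle\ge P(x)+\frac{\mu\,\sigma(x)^2}{12s}-\mu\|x-\bar x\|^2 .$$

*Proof.* The maximum defining $P$ exists because $H(y,0)=0$ and $H(y,r)\le r\|y\|_1-sr^2$. The function $\varphi_r$ is nondecreasing in $|u|$, is $r$-Lipschitz, and is at most $r^2/2$. Hence $H(y,r)\le-sr^2/2$ for $s$-sparse $y$. Also, $\varphi_r(u)+u^2/2$ is convex. These facts give (a).

Let $r$ maximize $H(y,\cdot)$. If $r>0$, differentiation gives
$$\sum_i\min\{|y_i|,r\}=2sr .$$
If $r=0$, this identity is trivial, and $\|y\|_0\le2s$ because otherwise $H(y,r')>0$ for small $r'>0$. In both cases, at most $2s$ entries of $y$ exceed $r$ in magnitude, and the other magnitudes sum to at most $2sr$.

It follows that $2sr\le sr+\sigma(y)$, and that $\|y_J\|_1\le2sr+\sqrt{2s}\,\|y_J\|$ for every set $J$. By Cauchy–Schwarz,
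$$r\le\sigma(y)/s,\qquad \|y_J\|_1^2\le6s\,(sr^2+\|y_J\|^2). \tag{8}$$

For (b), let $r$ maximize $H(y+v,\cdot)$. Then $P(y+v)\le P(y)+\mu r\|v\|_1$, and (8) gives $r\le(\sigma(y)+\|v\|_1)/s$.

The first claim of (c) follows from (b) by perturbing the $i$-th entry of $x$ by $\pm h$ and letting $h\downarrow0$.

For the second claim, put $\rho=\|x-\bar x\|$ and $y=(1-h)x+h\bar x_W$ with $0<h<1$. Let $r$ maximize $H(y,\cdot)$. Since $H(\cdot,r)+\frac12\|\cdot\|^2$ is convex and $\|\bar x_W-x\|\le\rho$,
$$P(y)\le(1-h)P(x)-\tfrac12h\mu sr^2+\tfrac12h\mu\rho^2 .$$
Apply (8) with $J=S^c$. Here $\|y_J\|_1\ge(1-h)\sigma(x)$ and $\|y_J\|\le\rho$, so
$$sr^2\ge\frac{(1-h)^2\sigma(x)^2}{6s}-\rho^2.$$
Substitute these bounds into $F(y)-F(x)\ge P(x)-P(y)$, divide by $h$, and let $h\downarrow0$. ∎

## B. Proofs for Section 2

Write $D^t=S^t\setminus S^{t+1}$. In B.1 and B.2 we omit the index $t$ and put
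$$g=\nabla F(x^t),\qquad W=S^t,\qquad U=S\setminus(S^t\cup S^{t+1}).$$
Outside $W$ we have $x=0$ and $b=-\eta g$. Thus (A1) gives
$$c+\langle b_U,\bar x\rangle\ge\eta\big(F(x)-F(\bar x)\big)+\eta\langle g,\bar x_W-x\rangle+\frac{\rho^2}{2\nu}. \tag{9}$$

### B.1. Proof for Prop. 1

The descent argument is that of Shen and Li (2017a, Lemma 13). By (1) and (R2), $\|b_{S^{t+1}}\|\ge\|b_W\|$. Hence $\|z-b\|\le\|x-b\|$, which expands to $2\eta\langle g,z-x\rangle\le-a$. By (A2),
$$\eta F(z)\le\eta F(x)-\frac a2+\frac{\eta Ma}2\le\eta F(x)-\frac a4 .$$
Since $F(x^{t+1})\le F(z)+\epsilon$, the first inequality follows.

For the second, (A2) shows that the step $-g_W/M$ lowers $F$ by at least $\|g_W\|^2/(2M)$. By (R3) this is at most $\epsilon$, so $\eta\|g_W\|\le\sqrt\xi$. Therefore
$$\eta\langle g,\bar x_W-x\rangle\ge-\sqrt\xi\,\rho.$$

Next we use the relaxed sparsity, as in Jain et al. (2014). Each $|b_i|$ with $i\in U$ is at most each of the $q$ magnitudes selected in (R2). At least $q-s$ of the selected indices lie outside $S$. Hence
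$$\|b_U\|\le\sqrt{\frac s{q-s}}\,\|z_{S^c}\|\le\frac1{2\nu}\Big(\sqrt{\|x_{S^c}\|^2+a}+\sqrt\xi\Big).$$
The last step uses $z=x_{S^{t+1}}+z_I-\eta g_{W\cap S^{t+1}}$, in which the first two terms have disjoint supports and $\|z_I\|^2\le a$.

Since $\|x_{S^c}\|^2+\|\bar x_U\|^2\le\rho^2$ and $\nu\ge2$,
$$\langle b_U,\bar x\rangle\le\|b_U\|\,\|\bar x_U\|\le\frac{\rho^2}{4\nu}+\frac a8+\frac{\sqrt\xi\,\rho}4 .$$
Now (9) gives
$$c\ge\Delta+\frac{\rho^2}{4\nu}-\frac a8-\frac54\sqrt\xi\,\rho.$$
The bound $\frac54\sqrt\xi\,\rho\le\rho^2/(8\nu)+\frac{25}8\nu\xi$ completes the proof. ∎

### B.2. Proof for Prop. 2

We have $\eta\mu=s/(8q)\le1/(8\nu)$, so $\mu<m$. Strong convexity of (P3) follows from (A1) and Lemma 10(a). Put $\sigma=\sigma(x)$ and $v=z_I$, so that $z=x+v-x_D$.

*Descent.* If $D\neq\emptyset$, then all $q$ places in (P2) are filled, and (1) implies $|D|\le|I|$. Every discarded magnitude is at most every admitted magnitude. Thus
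$$\|x_D\|_1\le\|v\|_1,\qquad a=\|v\|^2+\|x_D\|^2\le2\|v\|^2.$$
The admission threshold and $|I|\le q$ give
$$\sigma\|v\|_1\le\frac q2\|v\|^2,\qquad\|v\|_1^2\le q\|v\|^2.$$
By Lemma 10(c), $\eta|g_i|\le\sigma/(8q)$ on $W$. Hence (A2) yields
$$\eta\big(F(z)-F(x)\big)\le-\|v\|^2+\frac{\sigma\|v\|_1}{8q}+\frac a4\le-\frac7{16}\|v\|^2 .$$
By Lemma 10(a), $P(z)\le P(x+v)$. Part (b) then gives
$$\eta\big(P(z)-P(x)\big)\le\frac{(\sigma+\|v\|_1)\|v\|_1}{8q}\le\frac3{16}\|v\|^2 .$$
Adding these and using $\Phi(x^{t+1})\le\Phi(z)$, we obtain $\Delta_{t+1}\le\Delta_t-\|v\|^2/4\le\Delta_t-a/8$.

*Correlation.* Let $i\in U$. If $i$ is not a candidate, then $|b_i|\le2\sigma/q$. Otherwise, $q$ candidates of magnitude at least $|b_i|$ were selected. Summing over those outside the $s$ largest entries of $x$ gives
$$(q-s)|b_i|\le\sigma+\|v\|_1\le\sigma+\sqrt{qa}.$$
As $q\ge2s$, both cases give $|b_i|\le2\sigma/q+2\sqrt{a/q}$. Consequently $\|b_U\|^2\le\frac{8s}q(\sigma^2/q+a)$, and
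$$\langle b_U,\bar x\rangle\le\frac{\rho^2}{4\nu}+\nu\|b_U\|^2\le\frac{\rho^2}{4\nu}+\frac{\sigma^2}{96q}+\frac a{96}.$$
On the other hand, (9) and Lemma 10(c) give
$$c+\langle b_U,\bar x\rangle\ge\Delta+\frac{\sigma^2}{96q}+\frac{3\rho^2}{8\nu}.$$
Subtracting proves the second inequality. ∎

### B.3. Proof for Prop. 3

*Step 1: little of the signal is discarded after a short step.* By (2) and (4), for every $u<n$,
$$a_u>0,\qquad\rho_u\le8\nu\sqrt{a_u},\qquad A_u\le32\nu a_u .$$
Since $z^u$ vanishes on $D^u$,
$$\|\bar x_{D^u}\|\le\|z^u-\bar x\|\le\rho_u+\sqrt{a_u}\le16\nu\sqrt{a_u}.$$
Put $\Gamma=8192\nu^3=L^3/256$. For $1\le T<n$, we obtain
$$\sum_{u=T}^{n-1}\|\bar x_{D^u}\|^2\le256\nu^2A_{T-1}\le\Gamma a_{T-1}. \tag{10}$$

*Step 2: a discarded index had a small gradient at admission.* Consider the weights used to choose $R^T$, where $1\le T<n$. Group the indices of $S^T$ by their latest admission time, and note that $\|b^u_{I^u}\|^2\le a_u$. Lemma 9(a) gives
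$$\sum_{j\in S^T}w_j\le\sum_{u<T}\frac{a_u}{(a_u+\dots+a_{T-1})^{1+\alpha}}\le\frac{1+\alpha}\alpha\,a_{T-1}^{-\alpha}.$$
An index $i\in D^T$ is not in $R^T$, so $p$ indices have weight at least $w_i$. If $i$ was last admitted in iteration $t<T$, it follows that
$$(b_i^t)^2\le\frac{1+\alpha}{\alpha p}\,A_t^{1+\alpha}\,a_{T-1}^{-\alpha}. \tag{11}$$

*Step 3: some correct index survives.* Fix $t<n$ and put $\Omega=I^t\cap S$. This set is nonempty because $c_t>0$. Suppose that every $i\in\Omega$ lies in some $D^T$ with $t<T<n$, and let $T_i$ be the first such $T$.

Order $\Omega$ by nonincreasing $T_i$. Let $V_i$ be the sum of $\bar x_j^2$ over the indices up to and including $i$ in this order. All these indices are discarded at times at least $T_i$, so (10) gives $V_i\le\Gamma a_{T_i-1}$.

Now use Cauchy–Schwarz, (11), Lemma 9(b) and $\|\bar x_\Omega\|\le\rho_t$:
$$
\begin{aligned}
c_t^2&\le s\sum_{i\in\Omega}(b_i^t)^2\bar x_i^2
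\le\frac{s(1+\alpha)}{\alpha p}\,\Gamma^\alpha A_t^{1+\alpha}\sum_{i\in\Omega}\bar x_i^2V_i^{-\alpha}\\
&\le\frac s{\alpha p}\cdot\frac{1+\alpha}{1-\alpha}\,\Gamma^\alpha A_t^{1+\alpha}\rho_t^{2(1-\alpha)} .
\end{aligned}
$$
Put $X=A_t/16$ and $Y=\rho_t^2/(8\nu)=16\rho_t^2/L$. Then
$$\Gamma^\alpha A_t^{1+\alpha}\rho_t^{2(1-\alpha)}=L^{1+2\alpha}X^{1+\alpha}Y^{1-\alpha}.$$
By (3) and Lemma 9(c), we get $c_t\le X+Y$, contrary to (4).

Hence some $i_t\in I^t\cap S$ lies in all of $S^{t+1},\dots,S^n$. For $t<u<n$, we have $i_t\in S^u$ and $i_u\notin S^u$. So $i_0,\dots,i_{n-1}$ are distinct, and they exhaust $S$. ∎

## C. Proofs for Section 3

### C.1. Proof for Theorem 4

By Prop. 1, (2) and $\nu\ge2$,
$$\Delta_t\le\Big(2\nu+\frac18\Big)a_t+4\nu\xi\le\frac{33}{16}\nu a_t+4\nu\xi .$$
Suppose that $\Delta_t>37\nu\xi$. Then $a_t\ge16\Delta_t/(37\nu)>16\xi$, so
$$\Delta_{t+1}\le\Delta_t-\frac3{16}a_t\le\Big(1-\frac1{13\nu}\Big)\Delta_t . \tag{12}$$
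If instead $\Delta_t\le37\nu\xi$, then $\Delta_{t+1}\le\Delta_t+\xi\le38\nu\xi$. Thus, once $\Delta_t\le38\nu\xi$ holds, it holds at all later times. Together with (12), this proves (7).

To prove (5), suppose that $\Delta_n>38\nu\xi$. Then (12) holds for all $t<n$, and summing it gives
$$\Delta_t\ge\Delta_n+\frac3{16}A_t>4\nu\xi+\frac3{16}A_t.$$
Since $a_t\le A_t$, Prop. 1 now gives (4). By Prop. 3, $S\subseteq S^n$. But then (R3) implies $\Delta_n\le\xi$, a contradiction. So (5) holds for all $t\ge n$.

For these $t$, (A1) gives
$$\frac m2\rho_t^2-\|\nabla_{k+s}F(\bar x)\|\,\rho_t\le38\nu\epsilon .$$
Solving this quadratic inequality proves (6).

If $x^t_i=0$ for some $i\in S$, then $\rho_t\ge\bar x_{\min}$. This proves the first support claim. For $i\in S$ and $j\notin S$,
$$|x^t_i|-|x^t_j|\ge\bar x_{\min}-|x^t_i-\bar x_i|-|x^t_j|\ge\bar x_{\min}-\sqrt2\,\rho_t ,$$
which proves the second. ∎

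### C.2. Proof for Theorem 5

Use $\Delta_t$ from Prop. 2, which is nonincreasing. Suppose that $\Delta_n>0$. Then $\Delta_t>A_t/8$ for $t<n$, and (4) follows because $1/8-1/96>1/16$.

By Prop. 3, $S\subseteq S^n$. Hence $\Phi(x^n)\le\Phi(\bar x)=F(\bar x)$, a contradiction. Therefore $F(x^t)\le\Phi(x^t)\le F(\bar x)$ for all $t\ge n$. The remaining conclusions follow as in C.1. Taking $\alpha=1/(2\ln L)$ gives the stated sparsity. ∎

### C.3. Proof for Theorem 6

Rule (R4′) preserves (1), so Prop. 2 applies. It suffices to show that $\Delta_n\le0$ with probability at least $1-\delta$.

Let $\mathbb E_t$ denote expectation conditional on all draws before the draw from $I^t$. Those earlier draws determine $S^{t+1}$ and $\Delta_{t+1}$. If $\Delta_{t+1}>0$, let $Y_t$ be the number of indices drawn from $I^t\cap S$. Otherwise put $Y_t=1$.

When $\Delta_{t+1}>0$, Prop. 2 gives
$$c_t>\frac{a_t}{16}+\frac{\rho_t^2}{8\nu}\ge2\rho_t\sqrt{a_t/L}.$$
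By (2), $\|b^t_{I^t\cap S}\|^2>4a_t/L$. So either some index of $I^t\cap S$ is drawn with probability one, or their probabilities sum to at least $4\beta$. In the latter case, since $\beta>1$,
$$\mathbb E_te^{-\beta Y_t}\le\exp\big(-4\beta(1-e^{-\beta})\big)\le e^{-\beta}.$$
In all other cases $Y_t\ge1$, so the bound $e^{-\beta}$ holds as well. Markov's inequality gives
$$\Pr\Big(\sum_{t<n}Y_t\le n-1\Big)\le e^{\beta(n-1)}e^{-\beta n}=\frac\delta2 .$$

Let $Z$ be the total number of indices drawn in the first $n$ iterations. The probabilities in each iteration sum to at most $\beta L$, so $\mathbb Ee^Z\le\exp((e-1)\beta Ls)$. As $L\ge256$,
$$\Pr(Z>p)\le e^{-(3-e)\beta Ls}\le\frac\delta2.$$

Outside these two events, no draw is rejected and $\sum_{t<n}Y_t\ge n$. If $\Delta_n>0$, then every $Y_t$ counts new elements of $S$ added to the retained set. Thus $S\subseteq R^n\subseteq S^n$, which forces $\Delta_n\le0$, a contradiction. ∎

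## D. Proofs for Section 4

### D.1. Proof for Theorem 7

As in classical oracle lower bounds (Nemirovski and Yudin, 1983), we reveal one coordinate at a time. Choose distinct indices $i_1,\dots,i_s$ uniformly at random. Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

For $0<\gamma\le1/8$, let $v_j$ have entry $\gamma^l$ at $i_l$ for each $l\le j$, and zeros elsewhere. Define
$$F_j(x)=\frac12\|x\|^2-\gamma x_{i_1}-\sum_{l=2}^j\gamma^lx_{i_l}\,\psi\!\left(\frac{4\|x-v_{l-1}\|^2}{\gamma^{2l-2}}\right),\qquad F=F_s .$$

The Hessian of $u\mapsto u_i\psi(\|u\|^2)$ has norm at most a constant $C$ depending only on $\psi$. By scaling, each summand has Hessian of norm at most $2C\gamma$. For small $\gamma$, the function $F$ is therefore strongly convex with condition number at most $\kappa$.

Since $\|v_s-v_{l-1}\|\le2\gamma^l$, every cutoff equals $1$ near $v_s$. Hence $\nabla F(v_s)=0$, and $v_s$ is the minimizer.

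Let $B_j$ be the closed ball of radius $\gamma^j/2$ about $v_j$. Then $B_{j+1}\subseteq B_j$, and the $l$-th summand vanishes outside $B_{l-1}$. For $j<s$, this has two consequences:

- $F=F_j$ outside $B_j$.
- $F=F_j$ on every coordinate subspace that omits $i_{j+1}$. On such a subspace $x_{i_{j+1}}=0$, and the subspace misses $B_{j+1}$.

Fix the method's internal randomness. Simulate the method by answering iteration $t=1,\dots,s-1$ according to $F_t$.

The $t$-th query point depends only on $i_1,\dots,i_{t-1}$. The balls $B_t$ for different values of $i_t$ are disjoint, so this point lies in $B_t$ with probability at most $1/(d-s)$.

The $t$-th index set depends only on $i_1,\dots,i_t$, so it contains $i_{t+1}$ with probability at most $k/(d-s)$. Likewise, the output contains $i_s$ with probability at most $k/(d-s)$.

If none of these events occurs, the simulation coincides with the run on $F$ and the output misses $i_s$. A union bound completes the proof. ∎

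### D.2. Proof for Theorem 8

Put $m=1/\kappa$. We use the interpolation theorem of Taylor et al. (2017, Theorem 4). It says that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a $1$-smooth, $m$-strongly convex function if and only if, for all $i,j$,
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac m2\|x_i-x_j\|^2+\frac{\|g_i-g_j-m(x_i-x_j)\|^2}{2(1-m)} .$$
As $m\le1/3$, it suffices that for $i\ne j$,
$$f_i-f_j-\langle g_j,x_i-x_j\rangle>m\|x_i-x_j\|^2+\tfrac32\|g_i-g_j\|^2 . \tag{13}$$

*Construction.* Put
$$N=\lfloor\kappa/200\rfloor,\qquad\ell=\Big\lfloor\frac{k-s}{N+1}\Big\rfloor,\qquad h=k-\ell(N+1).$$
Then $N\ge50$, $\ell\ge s$, and $s\le h\le s+N\le\ell N$. The coordinates consist of $s/2$ signal pairs, $h$ fillers, and a sequence of blocks of size $\ell$.

Stage $j=1,\dots,s/2$ has times $t=0,\dots,N$. It uses consecutive blocks numbered $0,\dots,2N+1$, and its block $N+1$ is block $0$ of the next stage. Let $\pi_1,\pi_2,\dots$ alternate between the two indices of the $j$-th pair. Call the first $h-2j+1$ fillers *live* when $t<N$, and the first $h-2j$ when $t=N$.

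Within a stage, define the following, with all unlisted entries zero:

- $y_t$ equals $100$ on blocks $t+1,\dots,t+N$ and on the live fillers. For $t=N$, it also equals $100$ at $\pi_N$.
- $-g_t$ equals $2$ on block $t+N+1$, equals $1$ on blocks $t+N+2,\dots,2N+1$, and equals $3\sqrt\ell$ at $\pi_{t+1}$.
- $f_t=50\ell(2N-t)$.
- $\bar y_j$ equals $50N\sqrt\ell$ on the $j$-th pair.

In stage 1 only, replace $(y_0,g_0,f_0)$ by $(0,g_*,125\ell N)$. Here $-g_*$ equals $2$ on blocks $1,\dots,N+1$ and the first $h-1$ fillers, equals $1$ on blocks $N+2,\dots,2N+1$, and equals $4\sqrt\ell$ at $\pi_1$.

For a small $\omega\in(0,1)$, list the triples
$$\Big(\sum_{i<j}\omega^i\bar y_i+\omega^jy_t,\ \ \omega^jg_t,\ \ \omega^{2j}f_t\Big)$$
in order of stage and time. End the list with $(\bar x,0,0)$, where $\bar x=\sum_j\omega^j\bar y_j$.

*Verification of (13).* Translation and scaling let us work with the unscaled triples of one stage. For $t\le u$, these satisfy
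$$\langle g_u,y_t\rangle=0,\qquad\langle-g_t,y_u\rangle\ge100\ell(u-t),\qquad\langle-g_t,\bar y_j\rangle=150\ell N,$$
$$m\|y_u-y_t\|^2\le4\ell(u-t),\qquad\|g_u-g_t\|^2\le23\ell(u-t),$$
$$m\|y_t\|^2\le2\ell N,\qquad m\|\bar y_j\|^2\le25\ell N,\qquad\|g_t\|^2\le2\ell N .$$
Also $\langle y_t,\bar y_j\rangle\ge0$. For the initial triple and $1\le t\le N$,
$$\langle-g_*,y_t\rangle\ge100\ell(2N-t),\qquad\langle-g_*,\bar y_1\rangle=200\ell N,$$
and both $\|g_*\|^2$ and $\|g_*-g_t\|^2$ are at most $10\ell N$. These estimates give the following bounds on the two sides of (13), in either order of the pair.

| Pair | Left side at least | Right side at most |
|---|---|---|
| Times $t<u$ | $50\ell(u-t)$ | $39\ell(u-t)$ |
| Time $t$ and $(\bar y_j,0,0)$ | $50\ell N$ | $30\ell N$ |
| Initial triple and time $t\ge1$ | $25\ell N$ | $17\ell N$ |
| Initial triple and $(\bar y_1,0,0)$ | $75\ell N$ | $40\ell N$ |

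In the normalization of stage $j$, every triple after that stage converges to $(\bar y_j,0,0)$ as $\omega\to0$. The inequalities are strict and finite in number, so (13) holds for all pairs when $\omega$ is small. Let $F$ interpolate the list. Its minimizer is $\bar x$.

*The trajectory.* From $x^0=0$, HTP selects blocks $1,\dots,N+1$, the first $h-1$ fillers and $\pi_1$. These are exactly $k$ indices.

Every other listed point of stage $j$ has $k-\ell-1$ nonzero entries, each at least $100\omega^j$, and its gradient vanishes on them. Since $\eta\le1$, HTP selects these entries, block $t+N+1$ and $\pi_{t+1}$. Every other entry of the proxy is strictly smaller in magnitude.

In each case the next listed point is supported on the selected set, and its gradient vanishes on that set. It is therefore the unique solution of (HTP3). So HTP follows the list.

The two indices of a pair are first selected together at the end of their stage. Hence $S\subseteq S^t$ first holds at $t=s(N+1)/2>s\kappa/400$. ∎
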